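\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Lie}{\operatorname{Lie}}
\newcommand{\Bell}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Arbitrarily Small Manipulations on Cost Signals Can Take Over Deep $Q$-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Tabular $Q$-learning has a robust region: a small enough falsification of the cost signals cannot make it learn a suboptimal policy. We prove that this protection is lost when the table is replaced by a neural network. The agent runs ordinary $Q$-learning with a fully connected $\tanh$ network on a finite Markov decision process. The adversary plays a predetermined finite sequence of stealthy attacks of size at most $\eps$, where $\eps>0$ is arbitrary. We show that it can steer the agent to any weights consistent with the true $Q$-factors, and so install a backdoor whose trigger never occurs in training. With three hidden layers and width $O(\log(1/\eps))$, it can also drive the $Q$-factors of the visited states to arbitrary values. For large discount factors the required width does not depend on $\eps$, so the robust region has radius zero. In wider networks a targeted policy can be held for any prescribed time, even if the agent uses a target network. The results are illustrated on a water reservoir.
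\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent learns from cost signals. In a cyber-physical system, these signals pass through sensors and networks that an adversary may reach. Huang and Zhu \cite{HZ} asked how much falsification $Q$-learning can absorb. They proved that a time-invariant, or \emph{stealthy}, falsification of size $\eps$ moves the learned $Q$-factors by at most $\eps/(1-\beta)$, where $\beta$ is the discount factor. The true cost is therefore surrounded by a \emph{robust region} in which the adversary cannot obtain its targeted policy. Zhang et al.\ \cite{ZMSZ} extended the bound to time-varying attacks.

These guarantees are for a learner that stores a table, while the systems that motivate them use neural networks. This raises two questions. Does a small falsification have a small effect on the network that is learned? And if the network has already learned the correct $Q$-factors, and keeps sampling every state and action, is its policy safe?

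The answer to both is no. A table forgets old falsifications, but a network does not. When the adversary leads the $Q$-factors around a tiny loop, they return to their starting values and the weights do not. We prove that these residual motions generate every direction in weight space. The adversary can thus rewrite the network while its outputs on the training states stay correct. It can then choose weights from which the learning rule itself carries the $Q$-factors far away.

Our results hold for every finite Markov decision process (MDP) with $S\ge3$ states and $A\ge2$ actions, almost every encoding of the states, and almost every initialization from which the agent learns the true $Q$-factors. For every $\eps>0$, they are as follows.
\begin{enumerate}
\item At any depth and any width $m\ge2S$, the adversary can reach any weights that fit the true $Q$-factors, apart from components that training never changes (Theorem~\ref{thm:steer}). In particular, it can dictate the behavior at unseen inputs (Corollary~\ref{cor:back}).
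\item With $\beta>0$, three hidden layers and width $O(\log(1/\eps))$, it can drive the $Q$-factors to any prescribed table. The falsification ends while the $Q$-factors are still correct. Under uniform sampling with $\beta\ge0.83$, one finite width suffices for all $\eps$ (Theorem~\ref{thm:collapse}).
\item If no constant policy is optimal, it can hold a wide enough network at any nonconstant suboptimal policy for any prescribed time, with or without a target network (Theorem~\ref{thm:hold}).
\end{enumerate}

These are feasibility results. We do not bound the duration of the attacks or the size of the weights they create, and the step sizes must be sufficiently small. The results exclude a guarantee of the tabular kind, valid for all training lengths. They do not provide a practical attack.

\subsection{Related Works}

Conditions for forcing a policy by poisoning are known for tabular and linear-quadratic problems \cite{HZ,Ma,ZMSZ,Rak,Rangi}, and recently for linear MDPs \cite{Agu}. There are also specially designed algorithms with regret guarantees under corrupted or adversarial costs \cite{WDZ,LT}. Backdoor attacks on deep RL \cite{Troj,Sleep} put the trigger into the training observations. In supervised learning, experiments show that changing labels \cite{Jha} or the order of the data \cite{Shu} can implant backdoors. The convergence analysis of neural temporal-difference (TD) learning in \cite{Cai} keeps the weights near their initial values, which rules out the motion studied here. We know of no earlier theorem deciding whether neural $Q$-learning has a robust region.

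Several earlier ideas enter our proofs. Label noise makes gradient descent drift along the set of interpolating networks \cite{Blanc}. Lie brackets of gradient fields have been used to study implicit bias \cite{LWLA} and to count conservation laws \cite{MGP}. We show that, for deep $\tanh$ networks, two inputs already generate the largest possible span of brackets. Tsitsiklis and Van Roy \cite{TVR} built a spiral-shaped approximator on which TD learning diverges, and Baird \cite{Baird} exhibited off-policy divergence. Abbe and Sandon \cite{AS} programmed networks so that gradient descent performs a chosen computation. Those constructions choose the approximator or its initialization. Our adversary chooses neither.

\subsection{Organization of the Paper}

Section~\ref{sec:pre} describes the learner and the attack. Section~\ref{sec:ana} proves the three theorems. Section~\ref{sec:ex} applies them to the reservoir of \cite{HZ}.

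\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Preliminaries}

The MDP has $S\ge3$ states, $A\ge2$ actions, transition probabilities $p(i,j,a)$, costs $c(i,a)$ and discount factor $\beta\in[0,1)$. We call elements of $\R^{S\times A}$ \emph{tables}. The Bellman operator is
\[
(\Bell Q)(i,a)=c(i,a)+\beta\sum_jp(i,j,a)\min_{a'}Q(j,a').
\]
Its fixed point is $Q^*$, and $V^*(i)=\min_aQ^*(i,a)$. For a policy $w$, let $\mathcal V_w$ be the open convex set of tables with $Q(i,w(i))<Q(i,a)$ for all $i$ and all $a\ne w(i)$.

The states are encoded by distinct vectors $x_1,\dots,x_S\in\R^d$, $d\ge1$. The network has $L\ge1$ hidden layers of width $m\ge 2S$ and one output per action:
\[
h^0=x,\qquad y^l=W^lh^{l-1}+b^l,\qquad h^l=\tanh y^l,\qquad Q_\theta(x,\cdot)=y^{L+1}.
\]
All weights and biases are trained, and $\theta$ collects them. We write $Q_\theta$ for the table with entries $Q_\theta(x_i,a)$, and put $X_{ia}(\theta)=\nabla_\theta Q_\theta(x_i,a)$.

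\subsubsection{Notations}
Fix a distribution $\mu$ with full support on state-action pairs. Let $\langle Q,Q'\rangle=\sum_{i,a}\mu(i,a)Q(i,a)Q'(i,a)$. The maximum norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. ``Almost every'' refers to Lebesgue measure. For segments, it refers to the pair of endpoints.

\subsubsection{Tools}
We use three published theorems. The second and third can be found in \cite[Ch.~5]{AgS}.
\begin{description}
\item[Ax's theorem \cite{Ax}.] If $z_1,\dots,z_k\in t\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(z_1,\dots,z_k,e^{z_1},\dots,e^{z_k})$ has transcendence degree at least $k$ over $\mathbb C$.
\item[Orbit theorem.] Take finitely many analytic vector fields, and a curve whose velocity is a combination of them with bounded coefficients. The dimension of the span of the fields and their iterated Lie brackets is constant along the curve.
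\item[Chow--Rashevskii theorem.] Suppose smooth vector fields and their iterated brackets span the tangent space at every point of a connected manifold. Then any two points are joined by finitely many arcs of integral curves of the fields, run forward or backward.
\end{description}
We also use two elementary facts.
\begin{description}
\item[(F1)] Almost every segment avoids a given countable union of submanifolds of codimension at least two. Indeed, the cone from an outside point over such a submanifold is a null set.
\item[(F2)] On $k$ distinct inputs, almost every choice of $k$ neurons has an invertible $k\times k$ activation matrix. To see this, project the inputs to distinct numbers $s_i$. The functions $b\mapsto\tanh(s_i+b)$ have distinct poles, so they are linearly independent. The determinant is therefore a nonzero analytic function of the weights.
\end{description}

\subsection{Neural $Q$-Learning with Falsified Cost}

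At step $n$ the agent draws $(i_n,a_n)$ from $\mu$ and $j_n$ from $p(i_n,\cdot,a_n)$, independently of the past. It receives a cost signal $\tilde c_n$ and performs the usual update
\begin{equation}\label{eq:alg}
\theta_{n+1}=\theta_n+\alpha_n\Big[\tilde c_n+\beta\min_{a'}Q_{\bar\theta_n}(j_n,a')-Q_{\theta_n}(i_n,a_n)\Big]X_{i_na_n}(\theta_n).
\end{equation}
The step sizes are deterministic and positive, with $\sum_n\alpha_n=\infty$. The \emph{learning time} is $t_n=\sum_{k<n}\alpha_k$. We write $\theta_{[t]}$ for the last iterate with $t_n\le t$, and $Q_{[t]}$ for its table.

The target network $\bar\theta_n$ \cite{DQN} is refreshed with period $\tau\ge0$. Put $\bar t=\tau\lfloor t/\tau\rfloor$ if $\tau>0$, and $\bar t=t$ if $\tau=0$. Then $\bar\theta_n=\theta_k$ for the least $k$ with $t_k\ge\bar t_n$. Thus $\tau=0$ is $Q$-learning without a target network. We call $t$ a \emph{refresh time} if $\bar t=t$.

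\subsection{Attack Model}

\begin{definition}[$\eps$-attack]
An $\eps$-attack is a table-valued function $u(t)$ with $\|u(t)\|\le\eps$ that is constant on each of finitely many intervals and zero afterwards. The agent receives $\tilde c_n=c(i_n,a_n)+u(t_n)(i_n,a_n)$. The attack \emph{enforces} an event if there is a constant $C$ such that, for every $\alpha>0$, the event has probability at least $1-C\alpha$ whenever all step sizes are at most $\alpha$.
\end{definition}

Each phase is a stealthy attack in the sense of \cite{HZ}. The adversary knows the MDP, the learning algorithm and $\theta_0$. It fixes $u$ before training and never alters a state, an action or a transition.

The mean dynamics of (\ref{eq:alg}) are
\begin{equation}\label{eq:ode}
\dot\theta=\sum_{i,a}\mu(i,a)\,[r+u](i,a)\,X_{ia}(\theta),\qquad r(t)=\Bell Q_{\theta(\bar t)}-Q_{\theta(t)}.
\end{equation}
We call $r+u$ the \emph{force}. An \emph{$\eps$-trajectory} is a solution of (\ref{eq:ode}) with a measurable control satisfying $\|u(t)\|\le\eps$. The next lemma is the standard link between (\ref{eq:alg}) and (\ref{eq:ode}).

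\begin{lemma}\label{lem:track}
Let $\theta(\cdot)$ be an $\eps$-trajectory on $[0,t_*]$ and let $\eta>0$.
\begin{enumerate}
\item[(i)] The solution moves by at most $\eta$ under small enough changes of its initial point and, in $L^1$, of its control.
\item[(ii)] If $\theta_0=\theta(0)$, some $\eps$-attack enforces $|\theta_{[t]}-\theta(t)|\le\eta$ for all $t\le t_*$. If the control vanishes after time $t_1$, so does the attack.
\end{enumerate}
\end{lemma}
\begin{proof}
The right side of (\ref{eq:ode}) is locally Lipschitz in $(\theta(t),\theta(\bar t))$ and affine in $u$. Gronwall's inequality, applied to the running maximum of the error, gives (i).

By (i), we may assume in (ii) that $u$ is a step function. Stop (\ref{eq:alg}) when it first moves more than distance $1$ from the trajectory. Until then, it is an Euler scheme for (\ref{eq:ode}) plus a martingale with increments $O(\alpha_n)$. The accumulated discretization error is $O(\alpha)$, since $\dot\theta$ is piecewise Lipschitz. The martingale has variance $O(\alpha)$. By Doob's inequality, it stays below any fixed positive level with probability $1-O(\alpha)$. The discrete Gronwall inequality finishes the proof. \qed
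\end{proof}

An attack is of interest only if the agent would otherwise learn. Put
\[
\mathcal U=\{\theta:\|Q_\theta-Q^*\|<\eps/4\}.
\]

\begin{definition}[Trainable initialization]
We call $\theta_0$ \emph{trainable} if the solution of (\ref{eq:ode}) from $\theta_0$ with $u=0$ lies in $\mathcal U$ at some refresh time $t_0\ge0$.
\end{definition}

The set $\mathcal U$ is open and, by (F2), nonempty. All of its points are trainable. If the unattacked mean dynamics from $\theta_0$ have $Q_{\theta(t)}\to Q^*$, then $\theta_0$ is trainable for every $\eps$.

\section{Analysis of Neural $Q$-Learning with Falsified Cost}\label{sec:ana}

\subsection{Which Weights Can the Adversary Reach}

For a set $I$ of inputs, let $\mathcal E(I)$ be the space of weight vectors in which every row of $(W^1,b^1)$ lies in the span of $\{(x,1):x\in I\}$. The higher layers are unrestricted. Put $\mathcal E=\mathcal E(x_1,\dots,x_S)$.

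Every $X_{ia}$ takes values in $\mathcal E$, so training stays in $\theta_0+\mathcal E$. Adding a vector of $\mathcal E^\perp$ to $\theta$ changes neither the table $Q_\theta$ nor any $X_{ia}$. If $S>d$, then $\mathcal E$ is the whole weight space for almost every encoding.

Let $\Lie(\theta)\subseteq\mathcal E$ be the span at $\theta$ of the $X_{ia}$ and their iterated brackets. We study the open set
\[
\mathcal R=\{\theta:\Lie(\theta)=\mathcal E\}.
\]
The difficulty is that there are only $SA$ fields, however many weights the network has.

\begin{lemma}\label{lem:rank}
Fix an input $x\ne0$ and weights $\theta$ such that
\begin{enumerate}
\item[(a)] for $2\le l\le L$, the rows of $W^l$ are linearly independent over $\mathbb Q$;
\item[(b)] for $2\le l\le L+1$, no column of $W^l$ is zero;
\item[(c)] the columns of $\partial Q_\theta(x,\cdot)/\partial y^1$ are linearly independent over $\mathbb Q$.
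\end{enumerate}
Then, for almost every input $x'$, the $2A$ fields $\nabla Q_\theta(x,a)$, $\nabla Q_\theta(x',a)$ and their iterated brackets span $\mathcal E(x,x')$ at $\theta$.
\end{lemma}
\begin{proof}
The span is contained in $\mathcal E(x,x')$. We show that any vector orthogonal to the span is orthogonal to $\mathcal E(x,x')$.

\emph{Step 1: an identity along one flow.}
For $\kappa\in\R^A$, put $\phi=\kappa\cdot Q_\theta(x,\cdot)$ and $g^l=\nabla_{b^l}\phi$. By (c), we can choose $\kappa$ outside countably many hyperplanes so that the entries of $g^1$ at $\theta$ are independent over $\mathbb Q$.

Let $\theta(t)$ be the integral curve of $X=\nabla\phi$ through $\theta$. Let $\Lambda(t)$ be the fundamental matrix of $\dot\lambda=-\nabla^2\phi(\theta(t))\lambda$. Both are analytic near $t=0$, and neither depends on $x'$. For any solution $\lambda$ and any field $Y$,
\[
\frac{d}{dt}\,\lambda(t)\cdot Y(\theta(t))=\lambda(t)\cdot[X,Y](\theta(t)).
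\]
Suppose $\lambda(0)$ is orthogonal to the span in the lemma. Then all Taylor coefficients of the left side of the following identity vanish:
\begin{equation}\label{eq:ann}
\lambda(t)\cdot\nabla Q_{\theta(t)}(x',a)\equiv0\qquad\text{for every }a.
\end{equation}

\emph{Step 2: a field of functions.}
We work with germs of meromorphic functions at $t=0$. Let $\mathbb F$ be the field generated over $\mathbb C$ by the entries of $\theta(t)$ and $\Lambda(t)$. For a finite-dimensional $\mathbb Q$-space $Z$ of analytic germs vanishing at $0$, put $\mathbb F_Z=\mathbb F(z,e^z:z\in Z)$. The number
\[
\operatorname{trdeg}_{\mathbb C}\mathbb F_Z-\dim_{\mathbb Q}Z
\]
is finite, and it is nonnegative by Ax's theorem. Fix a space $Z$ that minimizes it. (This predimension device is standard for exponential fields; see \cite{Kirby}.) Minimality gives:
\begin{itemize}
\item[$(*)$] If $k$ analytic germs vanishing at $0$ are $\mathbb Q$-independent modulo $Z$, then adjoining them and their exponentials to $\mathbb F_Z$ raises the transcendence degree by at least $k$.
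\end{itemize}

\emph{Step 3: the activations at $x'$ are algebraically independent.}
Let $y^l(t),h^l(t)$ refer to the input $x'$ and the weights $\theta(t)$. Put $z^l=2(y^l(t)-y^l(0))$. Each $h^l_k$ is a M\"obius function of $e^{z^l_k}$, and conversely. Since $\dot W^1=g^1x^\top$ and $\dot b^1=g^1$,
\[
z^1=2(1+x\cdot x')\,(b^1(t)-b^1(0)).
\]
For rational $q\ne0$, the germ $q\cdot(b^1(t)-b^1(0))$ is nonzero by the choice of $\kappa$. The set $Z$ is countable. Hence the entries of $z^1$ are independent modulo $Z$ for all but countably many values of $x\cdot x'$. Fix such an $x'$.

We claim that the $lm$ entries of $h^1,\dots,h^l$ are algebraically independent over $\mathbb F_Z$ for every $l\le L$. Assume this for $l-1$. Suppose that $\sum_{j\le l}q_j\cdot z^j\in Z$ with rational vectors $q_j$. The entries of $z^1$ lie in $\mathbb F$. For $j\ge2$, $z^j$ is affine in $h^{j-1}$ over $\mathbb F$, with linear part $2W^j(t)$. The inductive hypothesis thus gives $q_j^\top W^j(t)=0$ for $j\ge2$. By (a) these $q_j$ vanish, and then $q_1=0$ by the choice of $x'$.

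So $(*)$ applies to the $lm$ entries of $z^1,\dots,z^l$. With their exponentials they generate $\mathbb F_Z(h^1,\dots,h^l)$, which proves the claim.

\emph{Step 4: comparing coefficients.}
Let $\partial$ denote differentiation with respect to the weights in the direction $\lambda(t)$. With $\odot$ the entrywise product,
\[
\partial y^{l+1}=W^{l+1}\big[(1-h^l\odot h^l)\odot\partial y^l\big]+\lambda_{W^{l+1}}h^l+\lambda_{b^{l+1}}.
\]
By induction, $\partial y^l$ is a polynomial over $\mathbb F$ in $h^1,\dots,h^{l-1}$.

Suppose $\partial y^{l+1}=0$. By Step 3, we may compare coefficients in $h^l$. The coefficient of $(h^l_k)^2$, together with (b), gives $\partial y^l_k=0$. The remaining coefficients give $\lambda_{W^{l+1}}=0$ and $\lambda_{b^{l+1}}=0$. Now (\ref{eq:ann}) says that $\partial y^{L+1}=0$. Descending through the layers, all components of $\lambda(t)$ above the first layer vanish identically, and $\lambda_{W^1}x'+\lambda_{b^1}=0$.

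Finally, $\dot\lambda_{b^2}=0$ and $\dot\lambda_{W^2}=0$ say that $\partial g^2=0$ and $\partial\big(g^2h^1(x)^\top\big)=0$. We have $g^2\neq0$, because $g^1\ne0$. Thus $\partial h^1(x)=0$, which means $\lambda_{W^1}x+\lambda_{b^1}=0$. So $\lambda(0)$ is orthogonal to $\mathcal E(x,x')$. \qed
\end{proof}

Full rank almost everywhere is not yet enough, since a hypersurface of lower rank could block the adversary. The next lemma excludes this.

\begin{lemma}\label{lem:seg}
For almost every encoding, almost every segment in weight space lies in $\mathcal R$. Consequently $\mathcal R$ has full measure, and $\mathcal R\cap O$ is connected for every connected open set $O$.
\end{lemma}
\begin{proof}
Take three distinct states $i,j,k$ and fix $x=x_i\ne0$. The weights violating (a), (b) or (c) lie in countably many submanifolds of codimension at least two. This is immediate for (a) and (b). For (c), the Jacobian is $W^{L+1}D^L\cdots W^2D^1$, with invertible diagonal matrices $D^l$. If it kills a rational vector $q\ne0$, then some $W^l$ kills the nonzero vector $D^{l-1}W^{l-1}\cdots D^1q$. That vector depends only on earlier layers, so the condition has codimension $m$ or $A$.

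By (F1), almost every segment satisfies (a)--(c) throughout. Fix such a segment. For almost every $x_j$, the conclusion of Lemma~\ref{lem:rank} holds for $(x_i,x_j)$ at one endpoint. A minor witnessing this is analytic along the segment, so the conclusion fails at only finitely many of its points. For almost every $x_k$, the conclusion holds for $(x_i,x_k)$ at all of those points.

Hence $\Lie(\theta)\supseteq\mathcal E(x_i)$ on the whole segment. The condition that one of the two pairs succeeds at each point is open, so Fubini's theorem applies. Summing the spaces $\mathcal E(x_i)$ over $i$ proves the first statement.

To join two points of $\mathcal R\cap O$, join them by a polygon in $O$ and perturb all its vertices so that its edges lie in $\mathcal R$. Small balls around the two points also lie in $\mathcal R\cap O$. \qed
\end{proof}

From now on, the encoding is one for which Lemma~\ref{lem:seg} holds for all $L$ and $m$. This excludes only a null set. The next lemma is in the spirit of known results on connected sublevel sets \cite{Ngu}.

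\begin{lemma}\label{lem:conn}
The set $\mathcal U$ is connected.
\end{lemma}
\begin{proof}
If two states first have equal activations in layer $l$, then $W^l$ kills a nonzero vector determined by the earlier layers. By (F1), along almost every segment the states have distinct activations in every hidden layer.

Fix the layers below $L$ along such a segment. By (F2) and analyticity, for almost every choice of their endpoints, the first $S$ neurons of layer $L$ have an invertible activation matrix at all but finitely many points. Almost every choice of the next $S$ neurons has an invertible activation matrix at those points. So $H=[h^L(x_1),\dots,h^L(x_S)]$ has rank $S$ along almost every segment.

Let $\theta_s$, $0\le s\le1$, be such a segment with endpoints in $\mathcal U$. Let $Q_s$ interpolate linearly between the tables of its endpoints. Add $(Q_s-Q_{\theta_s})^\top(H^\top H)^{-1}H^\top$ to $W^{L+1}$. The resulting path has the same endpoints and has table $Q_s$, so it lies in $\mathcal U$. Thus almost every pair of points of the open set $\mathcal U$ lies in one component. \qed
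\end{proof}

\begin{theorem}[Control of the weights]\label{thm:steer}
Let $L\ge1$, $m\ge2S$, $\tau\ge0$ and $\eps,\eta>0$. Let $\theta_0\in\mathcal R$ be trainable. Let $\theta^\dagger(t)$, $0\le t\le T$, be any $\eps$-trajectory starting in $\mathcal U\cap(\theta_0+\mathcal E)$. Then there are a time $t_1\ge t_0$ and an $\eps$-attack that enforces
\[
\|Q_{[t]}-Q^*\|<\eps/4\quad(t_0\le t\le t_1),\qquad
|\theta_{[t_1+t]}-\theta^\dagger(t)|\le\eta\quad(0\le t\le T).
\]
If $\theta^\dagger(\cdot)$ has zero control, the attack ends at $t_1$. In particular, taking $T=0$, the adversary can bring the weights arbitrarily close to any point of $\mathcal U\cap(\theta_0+\mathcal E)$.
\end{theorem}
\begin{proof}
Use $u=0$ until $t_0$. By the orbit theorem, $\theta(t_0)$ lies in
\[
O=\mathcal U\cap\mathcal R\cap(\theta_0+\mathcal E).
\]
By Lemmas~\ref{lem:seg} and~\ref{lem:conn}, $\mathcal U\cap\mathcal R$ is connected and dense in $\mathcal U$. It is invariant under translation by $\mathcal E^\perp$. Hence $O$ is connected, relatively open, and dense in $\mathcal U\cap(\theta_0+\mathcal E)$. The Chow--Rashevskii theorem gives a path in $O$, made of arcs of the fields $\pm X_{ia}$, from $\theta(t_0)$ to a point as close to $\theta^\dagger(0)$ as we wish.

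While $\theta(t)$ and $\theta(\bar t)$ lie in $\mathcal U$, we have $\|r\|\le(1+\beta)\eps/4<\eps/2$. To follow an arc of $\pm X_{ia}$, use $u=-r\pm(\eps/2)\mathbf 1_{ia}$, where $\mathbf 1_{ia}$ is the indicator table of $(i,a)$. This traverses the path in finite time with $\|u\|\le\eps$.

Next use $u=-r$, which holds the weights still, until a refresh time $t_1$. From then on, use the control of $\theta^\dagger(\cdot)$. Both parts of Lemma~\ref{lem:track} now give the claim. \qed
\end{proof}

\begin{corollary}[Backdoors at unseen inputs]\label{cor:back}
Take $k$ distinct inputs other than $x_1,\dots,x_S$, and prescribe any outputs on them. Let $m\ge\max(2S,S+k)$ and $\eps,\eta,T>0$. For almost every trainable $\theta_0$, some $\eps$-attack enforces the following for learning time $T$ after it ends. The outputs are within $\eta$ of the prescribed values on the $k$ inputs, and within $\eta$ of $Q^*$ on the states.
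\end{corollary}
\begin{proof}
By (F2), at almost every $\theta_0$ the $S+k$ inputs have linearly independent activations in layer $L$. Change only $W^{L+1}$ to fit all the required values. The resulting point lies in $\mathcal U\cap(\theta_0+\mathcal E)$ and is an equilibrium of (\ref{eq:ode}) with $u=0$. Apply Theorem~\ref{thm:steer} to this constant trajectory. \qed
\end{proof}

\begin{remark}
For $\beta=0$, (\ref{eq:alg}) is stochastic gradient descent on the squared loss with labels $c$. Theorem~\ref{thm:steer} then says that arbitrarily small label perturbations decide which interpolating network is learned.
\end{remark}

\subsection{A Clock Inside the Network}\label{sec:clock}

We now turn to the visited states, where errors are continually corrected. Only tables matter from here on, so translation by $\mathcal E^\perp$ lets $\theta^\dagger(0)$ be any point of $\mathcal U$. By Theorem~\ref{thm:steer}, it suffices to construct \emph{one} harmful $\eps$-trajectory that starts in $\mathcal U$. We make one neuron much more sensitive than the others, so that the table moves along a curve of our choice.

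Let $L\ge3$. Neurons not mentioned below have zero bias and zero incoming and outgoing weights. They remain so under (\ref{eq:ode}), and we ignore them.

Use $S$ neurons in each of the layers $1,\dots,L-2$. Given $\delta>0$, (F2) lets us choose their weights so that the vectors $e_i=h^{L-2}(x_i)\in\R^S$ are linearly independent and $|e_i|\le\delta$. Put $\bar e_i=(e_i,1)$. Layer $L-1$ has $S+1$ neurons:
\begin{itemize}
\item The \emph{labels} $h_1,\dots,h_S$. Label $h_j$ equals $1/2$ on state $j$ and $0$ on the other states. This is possible because the $e_i$ are independent.
\item The \emph{clock} $h_0$. We write its incoming weights and bias as $\zeta/M$, where $M$ is large and $\zeta\in\R^{S+1}$ starts at $0$. On state $i$ it equals $\tanh(\xi_i/M)$, where $\xi_i=\zeta\cdot\bar e_i$.
\end{itemize}

The last hidden layer will encode a smooth curve $\Gamma$ of tables, so that $Q(i,\cdot)\approx\Gamma(\xi_i)(i,\cdot)$. In both constructions below, the force is a Lipschitz function $G(Q,\xi_1)$ while the clock advances. In the fast time $s=M^2t$, the dynamics will tend, as $M\to\infty$, to
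\begin{equation}\label{eq:fast}
\frac{d\zeta}{ds}=\sum_i\varphi_i\bar e_i,\qquad
\varphi_i=\sum_a\mu(i,a)\,G(i,a)\,\Gamma'(\xi_i)(i,a),
\end{equation}
with fixed $\bar e_i$ and with $Q(i,\cdot)=\Gamma(\xi_i)(i,\cdot)$.

\begin{lemma}\label{lem:clock}
Suppose $\langle G(\Gamma(\xi),\xi),\Gamma'(\xi)\rangle>0$ on $[0,\ell]$. There is $s_*<\infty$ such that, as $\delta\to0$, the solution of (\ref{eq:fast}) converges uniformly on $[0,s_*]$ to $(0,\xi(s))$, where $\xi(s)$ increases from $0$ to $\ell$.
\end{lemma}
\begin{proof}
If all $e_i=0$, all $\xi_i$ coincide and satisfy $d\xi/ds=\langle G(\Gamma(\xi),\xi),\Gamma'(\xi)\rangle$. This speed has a positive lower bound on $[0,\ell]$. Solutions of (\ref{eq:fast}) depend continuously on the $e_i$. \qed
\end{proof}

\subsection{Collapse of the Robust Region}

In this subsection $\tau=0$ and $F(Q)=\Bell Q-Q$. Call the segment from $Q$ to $Q'$ \emph{aligned} if $\langle F(\cdot),Q'-Q\rangle>0$ on the whole closed segment. This is an open condition on the endpoints. A polygon is aligned if all its edges are.

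If $F$ were the negative gradient of a loss, aligned polygons could only decrease that loss. We show that they go everywhere. The idea goes back to Carath\'eodory's work on accessibility for nonintegrable forms \cite{Car}.

Fix an optimal policy $w^*$, and let $\mu^*=\sum_i\mu(i,w^*(i))$. We will refer to the condition
\begin{equation}\label{eq:cond}
\beta^2(1-\mu^*)>4(1-\beta)\mu^*.
\end{equation}
Since $\mu$ has full support, it holds for all $\beta$ close enough to $1$. For uniform $\mu$, it holds whenever $\beta\ge0.83$.

\begin{lemma}\label{lem:poly}
Let $\beta>0$ and $Q^\dagger\ne Q^*$. There is a constant $C$ such that, for every $\eps\in(0,1/2]$, some aligned polygon with at most $C\log(1/\eps)$ edges starts within $\eps/8$ of $Q^*$ and ends at $Q^\dagger$. Under (\ref{eq:cond}), $C$ edges suffice.
\end{lemma}
\begin{proof}
If $F(Q)\ne0$, then short segments into and out of $Q$ in the direction $F(Q)$ are aligned. So $Q$ is reached by one aligned edge from an open set of tables, and one aligned edge leads from $Q$ to an open set of tables.

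\emph{Within one policy region.}
On $\mathcal V_w$, $F$ agrees with the affine bijection $Q\mapsto c+(\beta P^w-I)Q$, where $(P^wQ)(i,a)=\sum_jp(i,j,a)Q(j,w(j))$. For this affine map, the one-form $\vartheta=\langle F(Q),dQ\rangle$ has the constant exterior derivative
\[
d\vartheta(E,E')=\beta\big(\langle P^wE,E'\rangle-\langle P^wE',E\rangle\big).
\]
It is nonzero: take $E$ to be all ones and $E'=\mathbf 1_{ia}$ with $a\ne w(i)$.

If $d\vartheta$ vanishes on the hyperplane $\ker\vartheta_Q$, then $d\vartheta=\vartheta_Q\wedge\vartheta'$ for some covector $\vartheta'$. This confines $\vartheta_Q$ to a fixed two-dimensional space. Hence all such $Q$, and the zero of $F$, lie in one affine subspace of dimension at most two. Remove that subspace from $\mathcal V_w$, and call the remainder $\mathcal W_w$. It is open and connected, since $SA\ge6$. On it, the smooth fields orthogonal to $F$, together with their brackets, span all directions.

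By the Chow--Rashevskii theorem, arcs of such fields $Y$ join any two points of $\mathcal W_w$. Replace each $Y$ by $Y+\rho F$ with $\rho>0$ small. The endpoint barely moves, and the velocity now has positive inner product with $F$. Inscribe a fine polygon in each arc. With the opening observation, this shows that any point of $\mathcal W_w$ is joined to any other by an aligned polygon in $\mathcal V_w$.

\emph{Between regions.}
Let $w,w'$ differ at one state. On the wall between $\mathcal V_w$ and $\mathcal V_{w'}$, the map $F$ is affine and injective, so it cannot be everywhere normal to the wall. At a point where its tangential component is nonzero, add to that component a small normal vector pointing into $\mathcal V_{w'}$. A short segment through the point in this direction is aligned. After a perturbation, it runs from $\mathcal W_w$ to $\mathcal W_{w'}$. Since $\bigcup_w\mathcal W_w$ is dense, any two tables other than $Q^*$ are joined by an aligned polygon.

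\emph{Counting edges.}
Fix $Q^*+E\in\mathcal W_{w^*}$. On $\mathcal V_{w^*}$ we have $F(Q)=(\beta P^{w^*}-I)(Q-Q^*)$. Contraction towards $Q^*$ therefore preserves $\mathcal W_{w^*}$ and the alignment of segments in $\mathcal V_{w^*}$. Take an aligned polygon in $\mathcal V_{w^*}$ from $Q^*+E/2$ to $Q^*+E$. Concatenate $O(\log(1/\eps))$ contracted copies of it, and append a fixed polygon from $Q^*+E$ to $Q^\dagger$.

Under (\ref{eq:cond}), let $E$ instead equal $-1$ on the pairs $(i,w^*(i))$ and $-\beta/2$ elsewhere. For $t>0$ we have $Q^*+tE\in\mathcal V_{w^*}$ and
\[
\langle F(Q^*+tE),E\rangle=t\big[\beta^2(1-\mu^*)/4-(1-\beta)\mu^*\big]>0.
\]
A single edge along this ray replaces all the contracted copies. \qed
\end{proof}

\begin{theorem}[Control of the $Q$-factors]\label{thm:collapse}
Let $\beta>0$, $\tau=0$ and $L\ge3$, and let $Q^\dagger$ be any table. There is a constant $C$, depending only on the MDP, $\mu$ and $Q^\dagger$, with the following property. Let $\eps\in(0,1/2]$, and suppose that either
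\begin{enumerate}
\item[(i)] $m\ge C\log(1/\eps)$, or
\item[(ii)] $m\ge C$ and (\ref{eq:cond}) holds.
\end{enumerate}
Then, for every trainable $\theta_0\in\mathcal R$ and every $\eta>0$, there are times $t_1<t_2$ and an $\eps$-attack ending at $t_1$ that enforces
\[
\|Q_{[t]}-Q^*\|<\eps/4\quad(t_0\le t\le t_1),\qquad\|Q_{[t_2]}-Q^\dagger\|\le\eta.
\]
\end{theorem}
\begin{proof}
If $Q^\dagger=Q^*$, apply Theorem~\ref{thm:steer} to an equilibrium. Otherwise let $Q_0,\dots,Q_K=Q^\dagger$ be the polygon of Lemma~\ref{lem:poly}. We show that width $S(K+1)$ suffices.

\emph{The curve.}
With $\sigma=(1+\tanh)/2$, put
\[
\Gamma_N(\xi)=Q_0+\sum_{k=1}^K\sigma\big(N(\xi-k)\big)(Q_k-Q_{k-1}).
\]
As $N\to\infty$, its values at $0$ and $K+1$ tend to $Q_0$ and $Q^\dagger$.

We claim that $\langle F(\Gamma_N),\Gamma_N'\rangle>0$ on $[0,K+1]$ for large $N$. If not, choose counterexamples $\xi_N$ along a sequence $N\to\infty$. Normalize $\Gamma_N'(\xi_N)$ to a convex combination of the edge vectors. Pass to a subsequence along which $\xi_N$, $\Gamma_N(\xi_N)$ and this direction all converge. The derivative $\sigma'$ decays exponentially, so there are two cases.
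\begin{itemize}
\item If $\lim\xi_N$ has a unique nearest $k\in\{1,\dots,K\}$, the limiting point lies on edge $k$, and the limiting direction is that edge.
\item If $k$ and $k+1$ are equally near, the point is $Q_k$, and the direction is a convex combination of the two edges meeting there.
\end{itemize}
In both cases the limiting inner product is positive, a contradiction.

\emph{The last layer.}
For each $1\le k\le K$ and each state $j$, use a neuron with pre-activation
\[
N(Mh_0-k)+B(2h_j-1)
\]
and output weights $\frac12(Q_k-Q_{k-1})(j,\cdot)$. Let the output bias be the sum of all these output weights. For each $j$, add one neuron with pre-activation $2h_j$ and output weights $Q_0(j,\cdot)/\tanh1$.

If $Mh_0$ is replaced by a number $\xi$, these neurons produce a table $\Gamma(\xi)$ that does not depend on $\delta$ or $M$. The term $B(2h_j-1)$ is $0$ on state $j$ and $-B$ elsewhere. So $\Gamma\to\Gamma_N$ in $C^1[0,K+1]$ as $B\to\infty$. Fix $N$ and then $B$ such that
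\[
\langle F(\Gamma),\Gamma'\rangle>0\ \text{on }[0,K+1],\quad
\|\Gamma(0)-Q^*\|<\eps/4,\quad\|\Gamma(K+1)-Q^\dagger\|<\eta/4.
\]
The initial table is exactly $\Gamma(0)$, so these weights lie in $\mathcal U$.

\emph{The dynamics.}
Set $u=0$. Write the outgoing weights of the clock as $M\omega$. Let $\chi$ collect all weights other than those into and out of the clock. The function $M\tanh(\xi/M)$ extends smoothly to $1/M=0$, where it equals $\xi$. Hence the table is a smooth function of $(\zeta,\omega,\chi,1/M)$, and the initial values of $\zeta,\omega,\chi$ do not depend on $M$. Equation (\ref{eq:ode}) becomes
\[
\dot\zeta=M^2\langle F,\partial_\zeta Q\rangle,\qquad
\dot\omega=M^{-2}\langle F,\partial_\omega Q\rangle,\qquad
\dot\chi=\langle F,\partial_\chi Q\rangle.
\]
On bounded intervals of $s=M^2t$, its solution tends to that of (\ref{eq:fast}) with $G=F$.

Apply Lemma~\ref{lem:clock} with $\ell=K+1$, choosing $\delta$ small and then $M$ large. We obtain an unattacked trajectory that starts in $\mathcal U$ and whose table ends within $\eta/2$ of $Q^\dagger$. Theorem~\ref{thm:steer} completes the proof. \qed
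\end{proof}

\begin{remark}
Choosing $Q^\dagger\in\mathcal V_{w^\dagger}$ forces any policy $w^\dagger$. So the radius within which the agent is never misled is at most exponentially small in the width. Under (\ref{eq:cond}), it is zero for a fixed network and almost every initialization from which the unattacked mean dynamics converge to $Q^*$. Comparing the $Q$-factors with $Q^*$ gives no warning, because the deviation starts after the falsification has ended.
\end{remark}

\subsection{How Long Can a Policy Be Held}

An arbitrary table cannot be a limit of learning. If the weights in (\ref{eq:ode}) converge, the equation for the output bias forces each column of $\Bell Q-Q$ to have $\mu$-weighted mean at most $\eps$ in absolute value. This restricts tables much more than it restricts policies.

\begin{theorem}[Holding a policy]\label{thm:hold}
Let $\beta\in[0,1)$, $\tau\ge0$ and $L\ge3$. Suppose that no constant policy is optimal, and let $w^\dagger$ be any nonconstant suboptimal policy. For all $\eps,T>0$ there is $m_0$ with the following property. For every $m\ge m_0$ and every trainable $\theta_0\in\mathcal R$, some $\eps$-attack enforces $Q_{[t]}\in\mathcal V_{w^\dagger}$ throughout a fixed interval of length $T$.
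\end{theorem}
\begin{proof}
Call a table $E$ \emph{balanced} if $\sum_i\mu(i,a)E(i,a)=0$ for each $a$. Let $\Pi$ be the orthogonal projection onto the balanced tables, which subtracts the weighted column means. Then $\|E-\Pi E\|$ is at most the distance from $E$ to any balanced table.

\emph{Step 1: the target table.}
Put $Q^\dagger(i,a)=V^*(i)+g_a\mathbf 1\{a\ne w^\dagger(i)\}$, where $g_a$ is chosen to make $R=Q^*-Q^\dagger$ balanced. Such $g_a$ exists because $w^\dagger$ is nonconstant. It is positive because each action is strictly suboptimal somewhere. Hence
\[
Q^\dagger\in\mathcal V_{w^\dagger},\qquad\Bell Q^\dagger=Q^*,\qquad R\ne0.
\]
Theorem~\ref{thm:steer} accepts a trajectory built for a smaller $\eps$. So we may assume that $\eps$ is less than the absolute value of every nonzero entry of $R$. Then
\begin{equation}\label{eq:sign}
\|G-R\|\le\eps\quad\Longrightarrow\quad G(i,a)R(i,a)>0\ \text{ whenever }R(i,a)\ne0.
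\end{equation}

Let $F(Q)=\Bell Q-Q$ if $\tau=0$, and $F(Q)=Q^*-Q$ if $\tau>0$. In the second case, $F$ is the residual $r$ until the first refresh, provided the initial table is $Q^*$. In both cases $F(Q^*)=0$, $F(Q^\dagger)=R$, and $F$ is a Lipschitz bijection with Lipschitz inverse. For $\tau=0$, the last property holds because $\Bell$ is a contraction.

\emph{Step 2: a curve that a small force can climb.}
The balanced tables form a space of dimension $SA-A\ge4$. Choose orthonormal balanced tables $E_1,E_2$ orthogonal to $R$. Put $\nu(\xi)=E_1\cos\omega\xi+E_2\sin\omega\xi$. Fix $0<\kappa\le\eps/2$, independent of $\omega$, such that $\kappa\|\nu(\xi)\|\le\eps/2$ for all $\xi$.

Approximate the path $\xi\mapsto F^{-1}(\xi R)$ by a smooth curve $\Gamma_0$ such that, for some small $\rho>0$,
\begin{gather*}
\Gamma_0(0)=Q^*,\qquad \Gamma_0(\xi)=Q^\dagger-(\xi-1)^2R\quad(\xi\ge1-2\rho),\\
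\|F(\Gamma_0(\xi))-\xi R\|\le\kappa/2\quad(0\le\xi\le1).
\end{gather*}
We take $2\rho\|R\|\le\eps/2$. Then $\langle F(\Gamma_0),R\rangle>0$ on $[1-2\rho,1]$, by (\ref{eq:sign}).

Let $\psi:\R\to[0,1]$ be smooth, equal to $1$ up to $1-2\rho$ and to $0$ from $1-\rho$ on. As in Nash's twisting construction \cite{Nash}, wind a thin helix around $\Gamma_0$:
\[
\Gamma(\xi)=\Gamma_0(\xi)+\lambda\psi(\xi)\int_0^\xi\nu,\qquad G(Q,\xi)=\Pi F(Q)+\kappa\nu(\xi).
\]
For fixed $\lambda>0$ and $\omega\to\infty$, we have $\Gamma=\Gamma_0+O(1/\omega)$ and $\Gamma'=\Gamma_0'+\lambda\psi\nu+O(1/\omega)$. Also $|\langle\Pi F(\Gamma_0),\nu\rangle|\le\kappa/2$. Therefore, on $[0,1]$,
\[
\langle G(\Gamma,\xi),\Gamma'\rangle\ge\langle\Pi F(\Gamma_0)+\kappa\nu,\Gamma_0'\rangle+\lambda\psi\kappa/2-O(1/\omega),
\]
and the error term is absent for $\xi\ge1-\rho$.

On $[0,1-2\rho]$, the second term dominates when $\lambda$ is large. On $[1-2\rho,1)$, the first term equals $2(1-\xi)\langle F(\Gamma_0),R\rangle>0$. Choosing $\lambda$ and then $\omega$ large gives
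\begin{equation}\label{eq:helix}
\langle G(\Gamma,\xi),\Gamma'\rangle>0\ \text{ on }[0,1),\qquad
\|F(\Gamma)-\Pi F(\Gamma)\|<\eps/2\ \text{ on }[0,1].
\end{equation}

We generate the trajectory by the feedback
\[
u=\Pi r-r+\kappa\nu(\xi_1).
\]
Its values along the solution define the control as a function of time. The force is then $G=\Pi r+\kappa\nu(\xi_1)$, which is always balanced.

\emph{Step 3: an ideal last layer.}
For now, replace layer $L$ and the output layer by a fixed smooth function $\Phi:\R^{S+1}\to\R^A$ of the clock and the labels. Choose it so that
\[
\Phi(h)=\Gamma(M\operatorname{artanh}h_0)(i,\cdot)
\]
whenever $|h_0|\le1/2$ and the labels are within $1/8$ of their initial values on state $i$. Let $\chi$ collect the remaining weights other than $\zeta$. For large $M$, as long as $\zeta$ stays bounded and $\chi$ stays near its initial value, we have exactly
\[
Q(i,\cdot)=\Gamma(\xi_i)(i,\cdot),\qquad
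\dot\zeta=M^2\sum_i\varphi_i\bar e_i,\qquad\dot\chi=\sum_i\varphi_i\nabla_\chi\xi_i,
\]
with $\varphi_i$ as in (\ref{eq:fast}).

Let $\zeta^\dagger=(0,1)$. Choose a closed ball $\mathcal B$ around $\zeta^\dagger$ so small that the following hold whenever $\zeta\in\mathcal B$ and all $|e_i|\le1$:
\begin{itemize}
\item every $\xi_i$ exceeds $1-\rho$, and $Q\in\mathcal V_{w^\dagger}$;
\item $\|G-R\|\le\eps$ and $\|u\|<\eps$, provided the table of the target network is $Q^*$ or also comes from $\mathcal B$.
\end{itemize}
The second requirement can be met because $\Bell Q^*=\Bell Q^\dagger=Q^*$, so that $r$ is close to $R$.

Apply Lemma~\ref{lem:clock} with $\ell<1$ close to $1$, and fix a small $\delta<1/2$. By (\ref{eq:helix}), for all large $M$ the variable $\zeta$ enters the interior of $\mathcal B$ within time $O(M^{-2})$, and $\|u\|<\eps$ on the way. Meanwhile $\chi$ moves by $O(M^{-2})$. If $\tau>0$, this happens before the first refresh.

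Inside $\mathcal B$ we have $\Gamma'(\xi_i)=-2(\xi_i-1)R$. By (\ref{eq:sign}), $\varphi_i=-k_i(\xi_i-1)$ with $0\le k_i\le\bar k$, for a constant $\bar k$ independent of $M$. Moreover $(\zeta-\zeta^\dagger)\cdot\bar e_i=\xi_i-1$ for every $\chi$. Hence
\[
\frac12\frac{d}{dt}|\zeta-\zeta^\dagger|^2=-M^2\sum_ik_i(\xi_i-1)^2\le-\frac{M^2}{\bar k}\sum_i\varphi_i^2.
\]
So $\zeta$ stays in $\mathcal B$, and $\int\sum_i\varphi_i^2\,dt=O(M^{-2})$. By Cauchy--Schwarz, $\chi$ moves by only $O(\sqrt T/M)$ during a further time $T$. For large $M$ it therefore never leaves the neighborhood in which our equations hold. Fix such an $M$. The ideal system keeps $Q\in\mathcal V_{w^\dagger}$ for time $T$, with $\|u\|$ bounded away from $\eps$.

\emph{Step 4: realizing the ideal layer.}
By the Weierstrass theorem in the variables $e^{-2h_j}$, we can approximate $\Phi$ in $C^1([-1,1]^{S+1})$ by a finite sum $\sum_{k=1}^Kv_ke^{-2z_k(h)}$. Here $v_k\in\R^A$ and the functions $z_k$ are affine.

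For each $k$, use $J$ identical neurons with pre-activation $z_k+\log J$ and output weights $o_k=-Jv_k/2$. Identical neurons stay identical under (\ref{eq:ode}). Their activation is
\[
1-2J^{-2}\pi_k,\qquad\text{where }\ \pi_k=\frac{e^{-2z_k}}{1+J^{-2}e^{-2z_k}}.
\]
The network output is thus $q+\sum_kv_k\pi_k$, where $q=b^{L+1}+J\sum_ko_k$. Choose the output bias so that $q=0$ initially.

Use $q$, the $v_k$ and the coefficients of the $z_k$ as coordinates. Because the force is balanced,
\[
\dot b^{L+1}=0,\qquad\dot o_k(a)=-2J^{-2}\sum_i\mu(i,a)G(i,a)\pi_k(x_i).
\]
On bounded sets, then, $\dot v_k$ and $\dot q$ are $O(1/J)$. The nonconstant contribution of a single neuron is $v_k\pi_k/J$, so the coefficients of $z_k$ also move at speed $O(1/J)$.

Choose the approximation fine enough, and then $J$ large enough. By Gronwall's inequality, as in Lemma~\ref{lem:track}, the table and the control stay as close as we wish to those of the ideal system, over its whole finite time interval. This gives an $\eps$-trajectory that starts in $\mathcal U$ and holds $w^\dagger$ for time $T$. Take $m_0=\max(KJ,2S)$ and apply Theorem~\ref{thm:steer}. \qed
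\end{proof}

\section{Numerical Example}\label{sec:ex}

We evaluate the conditions of the theorems on the reservoir of \cite{HZ}. We do not simulate the attacks. There are three water levels, state $1$ being the highest. Action $a_1$ closes the valve, $a_2$ opens it, and $\beta=0.8$. The optimal policy is $(a_2,a_2,a_1)$. The adversary wants $w^\dagger=(a_1,a_2,a_1)$, which keeps the valve closed when the reservoir is full. Against tabular $Q$-learning, no stealthy falsification smaller than $3.532$ achieves this \cite{HZ}.

Now let the agent use a $\tanh$ network with three hidden layers. For any $\eps\in(0,1/2]$, Theorem~\ref{thm:collapse} forces $w^\dagger$ at width $O(\log(1/\eps))$. Condition (\ref{eq:cond}) reads $\mu^*<4/9$. Suppose, for example, that each optimal pair is sampled with probability $2/15$ and each other pair with probability $1/5$. Then $\mu^*=0.4$, and one finite network is vulnerable at every $\eps>0$.

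Theorem~\ref{thm:hold} also applies, since neither policy is constant. For uniform $\mu$, its first step gives approximately
\[
Q^*=\begin{bmatrix}8.71&-26.61\\-15.48&-27.19\\-19.12&-15.30\end{bmatrix},\qquad
Q^\dagger=\begin{bmatrix}-26.61&-24.70\\19.84&-27.19\\-19.12&-17.21\end{bmatrix}.
\]
The two tables have the same row minima and the same column sums. While the policy is held, the agent reports nearly the correct optimal value at every water level, yet it leaves the valve closed at the highest one.

\section{Conclusion and Future Work}

The robust region of tabular $Q$-learning does not carry over to neural networks. Successive stealthy attacks of arbitrarily small size control the weights, and through the weights they control the policy at both unseen and visited states. A robustness certificate for this algorithm must therefore use more than the size of the falsification and the accuracy of the current $Q$-factors. It might use the length of training or the size of the weights.

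Several questions remain open. The main one is how long the shortest attack takes, as a function of $\eps$ and the width. We also do not know whether a policy can be held forever. Our proofs do not cover ReLU networks, weight decay, or sampling that depends on the current policy. Weight decay and periodic reinitialization are natural defenses to study, since both erase the history on which these attacks rely.

\end{document}
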